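# Sequential Quantile Array posteriors: an arithmetic criterion for consistency and the exact set of limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Sequential Quantile Array (SQA) of level $\tau$ generates a random distribution on $[0,1]$ by cutting intervals recursively and dividing their mass in the fixed proportions $\tau$ and $1-\tau$. We study the continuous version of its posterior when the relative cuts are i.i.d., with a continuous density comparable to a Beta density. We prove that it is weakly consistent at every continuous distribution if and only if $\log\tau/\log(1-\tau)$ is irrational. More precisely, let $\Delta$ be the span of the additive group generated by these two logarithms, with $\Delta=0$ if the group is dense. For every continuous truth, the posterior concentrates near the ball of radius $\Delta$ around the truth in Hilbert's projective metric. For a residual set of truths, every point of this ball is a subsequential limit. When $\Delta=0$ we also prove a large deviation principle, which for the $\tau$-quantile has the rate of Jeffreys' substitution likelihood. For no $\tau$ is there a contraction rate valid at all continuous distributions.

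**MSC 2020 subject classifications:** Primary 62G20, 60G57; secondary 60F10.

**Keywords and phrases:** Quantiles, random probability measures, posterior consistency, large deviations.

**Contents:** 1. Introduction. 2. The SQA prior and its posterior. 3. Rearrangements of the array. 4. Limits of the posterior. 5. Generalizations. 6. Concluding remarks.

## 1. Introduction

In nonparametric Bayesian statistics, prior information often concerns a single feature of the unknown distribution. Hill and Monticino [14] built random probability measures whose mean has a given law. Fabretti and Leorato [9] did the same for the $\tau$-quantile with their Sequential Quantile Array (SQA), and left its use in Bayesian inference to later work. For $\tau=1/2$ the SQA is the quantile pyramid of Hjort and Walker [15], who suggest uniform cuts at all levels as a noninformative choice.

The first question about such a prior is whether its posterior finds the true distribution. When the law $\lambda$ of the cuts is the same at all levels, the two standard tools give no answer. The prior is not tail-free, so the results of Freedman [10] and Fabius [8] do not apply. It belongs to the class of Dubins and Freedman [7] and its draws are singular, so Schwartz's Kullback–Leibler condition [18] fails at every truth with a density. The consistency theorems for pyramids in [1, 15, 17] concern truncated or absolutely continuous versions.

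We answer the question for every fixed $\lambda$ with a continuous density comparable to a Beta density. The answer does not depend on $\lambda$: *the posterior is consistent at all continuous distributions if and only if $\log\tau/\log(1-\tau)$ is irrational.* This includes every rational level except $1/2$, although the masses of the array are never updated by the data.

The criterion follows from an exact description of the possible limits. Let $\Lambda$ be the closure in $(0,\infty)$ of $\{\tau^i(1-\tau)^j:i,j\in\mathbb Z\}$. If the ratio of logarithms is rational, then $\Lambda=e^{\Delta\mathbb Z}$ for some $\Delta>0$. Otherwise $\Lambda=(0,\infty)$, and we put $\Delta=0$. Let
$$B(P)=\{G:\ cG\le P\le ce^{\Delta}G\ \text{ as measures, for some }c>0\}.$$
At every continuous truth $P$, the posterior concentrates near $B(P)$ (Theorem 4.1). At a residual set of truths, it converges along subsequences to each point of $B(P)$ (Theorem 4.2). For $\Delta=0$ and strictly increasing $P$, it obeys the large deviation principle that Ganesh and O'Connell [12] found for the Dirichlet process (Theorem 4.3).

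Inconsistency of natural priors is known from [5, 6] and, recently, [16]. Those examples are built from the Dirichlet process. The use of Baire category goes back to Freedman [11]. Coram and Lalley [3] used self-similarity and large deviations to prove consistency for random partitions with random heights.

Our method compares two trees that have the same cuts. The intractable part of the likelihood cancels, and a coding problem remains. For $\tau=1/2$ such pairs of trees are the elements of Thompson's group $F$ [2]. The elementary coding bound that we use is the idea of Gilbert and Moore [13], and a rational/irrational dichotomy is familiar from the redundancy of block codes [19].

Section 2 constructs the posterior. Section 3 develops the comparison of trees, and Section 4 derives the limit theorems. Section 5 lets the first cut have its own law and its own level, and Section 6 lists what remains open.

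## 2. The SQA prior and its posterior

Let $\mathcal P$ be the space of probability measures on $[0,1]$ with the weak topology, and $\mathcal P_c$ the subset of continuous ones. A measure and its distribution function share a symbol. We write $KL(P,G)=\int\log(dP/dG)\,dP$, equal to $\infty$ unless $P\ll G$. Fix $\tau\in(0,1)$ and put $\theta=\min(\tau,1-\tau)$.

Let $\Omega=\{0,1\}^{\mathbb N}$, and let $\mu$ be the product measure under which each digit is $0$ with probability $\tau$. A finite binary word $v$ is identified with its cylinder in $\Omega$.

**Definition 1.** *An array $u=(u_v)$ of numbers in $[0,1]$, indexed by the finite words, defines cells $I_v$ and cuts $q_v$ as follows. Start from $I_\emptyset=[0,1]$. If $I_v=[l,r]$, put*
$$q_v=l+u_v(r-l),\qquad I_{v0}=[l,q_v],\qquad I_{v1}=[q_v,r].$$
*For $\xi\in\Omega$, let $Q(\xi)$ be the limit of the left endpoints of the cells along $\xi$. The distribution generated by $u$ is $G=Q_*\mu$.*

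The cells along $\xi$ shrink to a point for all but countably many $\xi$. Hence $G$ is a continuous function of $u$ in the compact product space.

Under the prior, the $u_v$ are i.i.d. with law $\lambda$. **Throughout, $\lambda$ has a continuous density $\ell$ on $(0,1)$ such that, for some $a,b,C>0$,**
$$C^{-1}s^{a-1}(1-s)^{b-1}\le \ell(s)\le Cs^{a-1}(1-s)^{b-1}.\tag{2.1}$$
We write $\mathbb E$ for prior expectation and $U$ for a variable with law $\lambda$. Constants may depend on $\tau$ and $\lambda$, and may change from line to line.

The quantity $\mathbb E\sum_{|v|=d}|I_v|^2$ decays geometrically in $d$, so the cells shrink uniformly almost surely. Then $G$ is continuous, $G(I_v)=\mu(v)$, and $q_\emptyset$ is the $\tau$-quantile.

### 2.1. Finite trees

A *tree* is a finite rooted binary tree in which every node has zero or two children. There are at most $4^N$ trees with $N$ leaves. The ordered cuts $q$ of the internal nodes of a tree $T$ have density
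$$p_T(q)=\prod_{v\text{ internal}}\ell(u_v)/|I_v|.$$
Put $a_v=a$ if $v$ is a left child and $a_v=b$ if it is a right child. By (2.1), up to a bounded factor per node, a leaf contributes $|I_v|^{a_v-1}$ to $p_T$. An internal node other than the root contributes $|I_v|^{a_v-a-b}\ge1$. Thus, if $T$ has $N$ leaves,
$$C^{-N}\prod_{\text{leaves}}|I_v|^{a_v-1}\le p_T(q)\le C_\eta^{N}\prod_{\text{leaves}}|I_v|^{a_v-1}.\tag{2.2}$$
The lower bound always holds. The upper bound holds when all internal cells have length at least $\eta$.

For $0<\eta<1$, let $T_\eta$ be the random tree whose internal nodes are those with $|I_v|>\eta$. To sum over its shapes we use Dirichlet's integral: with $c_0=0$ and $c_{j+1}=L$,
$$\int_{0<c_1<\dots<c_j<L}\ \prod_{i=0}^j(c_{i+1}-c_i)^{\gamma-1}dc=L^{(j+1)\gamma-1}\frac{\Gamma(\gamma)^{j+1}}{\Gamma((j+1)\gamma)}.\tag{2.3}$$
The right side remains summable in $j$ after multiplication by any $C^j$.

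### 2.2. The continuous version of the posterior

We allow singular truths, so the version of the posterior matters. We show that there is a canonical one.

**Lemma 2.1.** *Let $\alpha=\min(a,b,1)$. The mean measure $\mathbb EG$ has a positive continuous density $f$ on $(0,1)$. For some $\gamma\in(0,\alpha/2]$ it satisfies $f\le CW$, where $W(x)=(x(1-x))^{\gamma-1}$. Moreover $f=\mathcal Kf$ everywhere, where*
$$\mathcal Kf(x)=\tau\int_x^1\ell\Big(\frac xy\Big)\frac{f(y)}y\,dy+(1-\tau)\int_0^x\ell\Big(\frac{x-y}{1-y}\Big)\frac{f(y)}{1-y}\,dy.$$

*Proof.* The first term of $\mathcal KW(x)$ equals
$$\tau x^{\gamma-1}\int_x^1\ell(s)s^{-\gamma}(1-x/s)^{\gamma-1}ds.$$
As $x\to0$, the range $s<2x$ contributes $O(x^{a-\gamma})$ to the integral, and dominated convergence applies to the rest. The second term of $\mathcal KW(x)$ is $O(x^{a+\gamma-1})$. Hence $\mathcal KW/W$ tends to $\tau\mathbb EU^{-\gamma}$ at $0$, and likewise to $(1-\tau)\mathbb E(1-U)^{-\gamma}$ at $1$. For small $\gamma$ we obtain $\mathcal KW\le\rho W$, with $\rho<1$, outside a compact subinterval of $(0,1)$.

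For $x$ in any compact subinterval, the kernel is at most $C|x-y|^{\alpha-1}$. Let $g\le MW$ be a probability density. Splitting the integral at $|x-y|=\varepsilon$ gives $\mathcal Kg\le C\varepsilon^\alpha M+C_\varepsilon$ on that subinterval. Taking $\varepsilon$ small, we get $\mathcal Kg\le(\rho M+C)W$ everywhere. So $\mathcal K^d1\le CW$ uniformly in $d$.

Now $\mathcal K^d1$ is the mean density of the histogram of depth $d$, which converges weakly to $\mathbb EG$. Thus $\mathbb EG$ has a density $f\le CW$, and $f=\mathcal Kf$ a.e. by self-similarity. The same splitting shows that $\mathcal Kf$ is continuous, and it is positive. Replace $f$ by $\mathcal Kf$. □

Let $\mathcal X_n$ be the set of $n$-tuples of distinct points of $(0,1)$. Let $m$ denote the marginal density of a sample, whose existence is proved below. If an interval $I$ contains $k$ points of $x$, let $m(x;I)$ be $|I|^{-k}$ times $m$ evaluated at these points, after rescaling $I$ to $[0,1]$. It equals $1$ if $k=0$. With $k_v$ the number of points in $I_v$, put
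$$L_T(x)=\prod_{\text{leaves }v}\mu(v)^{k_v}\,m(x;I_v).$$

**Theorem 2.1.** *The density $m$ exists and is positive and continuous on $\mathcal X_n$. The posterior of the array has a unique version $\Pi_x$ that is weakly continuous in $x\in\mathcal X_n$. For every $x$ and every tree $T$, under $\Pi_x$:*

*(i) the cuts of $T$ have density $p_TL_T(x)/m(x)$;*

*(ii) given these cuts, the arrays below the leaves are independent, and each has the posterior law for the rescaled points in its cell;*

*(iii) every $T_\eta$ is almost surely finite.*

*Proof.* Suppose that the points of $x$ are more than $\eta$ apart. Each leaf of $T_\eta$ then contains at most one of them, so $L_{T_\eta}$ involves only $f$. Conditioning on $T_\eta$ and its cuts shows that, on this open set of $x$, the marginal density is
$$m(x)=\mathbb EL_{T_\eta}(x)=\sum_T\int\mathbf 1\{T_\eta=T\}\,p_TL_T(x)\,dq.\tag{2.4}$$
If a leaf $I=[l,r]$ contains the point $y$, Lemma 2.1 gives
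$$|I|^{\alpha-1}m(x;I)\le C((y-l)(r-y))^{\gamma-1}.$$
By (2.2), the integrand in (2.4) is therefore at most $C^N\prod s^{\gamma-1}$, where $s$ runs over the spacings formed by the cuts and the data together.

Parametrize the cuts by their relative positions in the gaps between the data. The integrand is then continuous at any given $x$ for almost all positions, and (2.3) gives a locally uniform summable bound. So (2.4) is finite, positive and continuous. In particular it does not depend on $\eta$, and it equals $f$ when $n=1$.

Fix $x$ and $T$. Applying (2.4) inside the leaves of $T$ gives $\mathbb EL_T=\mathbb EL_{T\cup T_\eta}$. The tree $T\cup T_\eta$ arises from $T_\eta$ by boundedly many splits of cells with at most one point. These splits preserve the expectation, because $f=\mathcal Kf$. Hence $\mathbb EL_T(x)=m(x)$.

The same identity inside each leaf shows that $L_T(x)$ is a martingale as $T$ grows. So (i) defines a measure $\Pi_x$. Its product form gives (ii), and (2.4) gives (iii). It is a version of the posterior, because $L_T$ is the density of the sample given the cuts of $T$. Continuity follows from Scheffé's lemma, and uniqueness from $m>0$. □

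By continuity, $\Pi_x$ is also the limit of the elementary conditional laws given that the sample lies in a shrinking neighbourhood of $x$. We always use this version. It is *consistent at $P$* if, almost surely under i.i.d. sampling from $P$, the posterior probability of every weak neighbourhood of $P$ tends to one.

## 3. Rearrangements of the array

Fix data sets $x^n\in\mathcal X_n$ whose empirical distributions $P_n$ converge to some $P\in\mathcal P_c$, and write $\Pi_n=\Pi_{x^n}$. The distribution functions converge uniformly. So for each $\beta>0$ there is $\eta>0$ such that, for large $n$,
$$\text{every interval of length }\eta\text{ contains at most }\beta n\text{ points.}\tag{3.1}$$
Let $\nu_n$ be the random probability on $\Omega$ with $\nu_n(v)=k_v/n$. For a probability $\nu$ on $\Omega$, define
$$J(\nu)=\sup_{O\ni\nu}\ \liminf_n\ -\frac1n\log\Pi_n(\nu_n\in O),$$
where $O$ runs over open sets. Define $\bar J$ in the same way with $\limsup$. Both functions are lower semicontinuous, and $0\le J\le\bar J$.

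**Definition 2.** *A rearrangement $\varphi$ is a pair of trees $T,T'$ with leaves $v_1,\dots,v_N$ and $v'_1,\dots,v'_N$, listed from left to right. It acts on $\Omega$ by replacing the prefix $v_i$ with $v_i'$. Its slope on $v_i$ is $\varphi'=\mu(v_i')/\mu(v_i)$. Its gain at $\nu$, and the best gain at $\nu$, are*
$$g(\varphi,\nu)=\int\log\varphi'\,d\nu,\qquad S(\nu)=\sup_\varphi g(\varphi,\nu).$$

We first show that $J\ge S$, and then bound $S$ from below.

### 3.1. Rearrangements and posterior probabilities

A rearrangement induces a map $\Phi$ on arrays. It reads the cuts of $T$ as cuts of $T'$, and moves the array below $v_i$ to $v_i'$. It sends $\nu_n$ to $\varphi_*\nu_n$.

The factors $m(x;I_{v_i})$ are the same for both trees. Theorem 2.1 therefore gives, for every event $A$,
$$\Pi_x(\Phi A)=\int_A\frac{p_{T'}}{p_T}\,e^{ng(\varphi,\nu_n)}\,d\Pi_x.\tag{3.2}$$
Say that leaf $i$ *changes side* if exactly one of $v_i,v_i'$ is a left child. If the internal cells of $T$ have length at least $\eta$, then (2.2) gives
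$$p_{T'}/p_T\ge C_\eta^{-N}\prod_{i\text{ changes side}}|I_{v_i}|^{|a-b|}.\tag{3.3}$$
Call $\varphi$ *admissible* for $\nu$ if $\nu$ charges every internal node of $T$ and every leaf that changes side.

**Lemma 3.1.** *If $\varphi$ is admissible for $\nu$, then $J(\varphi_*\nu)\le J(\nu)-g(\varphi,\nu)$. The same holds for $\bar J$.*

*Proof.* When $\nu_n$ is close to $\nu$ and $n$ is large, (3.1) bounds from below the lengths of all the cells needed in (3.3). Apply (3.2), using the continuity of $\varphi_*$ and of $g(\varphi,\cdot)$. □

Inadmissible rearrangements involve cells with few data, whose lengths can be arbitrarily small. To handle them, we first rule out long chains of such cells.

We use the following rearrangement, called *lifting* a word $w$ with $r$ ones and $s$ zeros. Let $T$ be the smallest tree in which $w$ is internal. In $T'$, the $r+1$ leaves to the left of $q_w$ receive the addresses $00,010,\dots,01^{r-1}0,01^r$. The $s+1$ leaves to its right receive the mirror-image addresses. Lifting has three properties:

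- The cut $q_w$ becomes the first cut.
- Only $w0$ and $w1$ can change side.
- All slopes are at least $\theta$, and those on $w0$ and $w1$ are $\tau^{-s}$ and $(1-\tau)^{-r}$.

**Lemma 3.2.** *For every $\eta>0$ there are $K$ and $n_0$ with the following property. Let $n\ge n_0$, and suppose that every interval of length $\eta$ contains at most $n/6$ points of $x\in\mathcal X_n$. Then*
$$\Pi_x\big(\text{both }I_0\text{ and }I_1\text{ contain at least }n/6\text{ points}\big)\ge e^{-Kn}.$$

*Proof.* For $1\le i\le5$, let $z_i$ be the order statistic of rank $\lceil in/6\rceil$. Then $z_{i+1}-z_i>\eta$. Follow the cells containing $z_3$, and let $D$ be the first depth at which the cell fails to contain $[z_2,z_4]$. Choose $R$ with $(1-\theta)^R<\tau(1-\tau)$. We claim that $\Pi_x(D\le Rn)\ge1/2$ for large $n$.

Condition on a cell containing $[z_2,z_4]$, and rescale it to $[0,1]$. It holds $k\ge n/3$ points. Let $w$ be a word of length $R$ containing both digits, and write $I_w=[s,1-t]$. On the region $|I_w|>\eta$, (2.2) and (2.3) bound the prior density of $(s,t)$ above by $Cs^{a-1}t^{b-1}$. For the word $01$, the corresponding density is at least $cs^{a-1}t^{b-1}$.

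Comparing the two words in Theorem 2.1(i), the posterior probability that $I_w$ holds all $k$ points is at most $C(\mu(w)/\mu(01))^k$. For a constant word $w$, compare instead with its first digit. Hence a block of $R$ steps removes at least one point from the cell, except with conditional probability $Ce^{-cn}$. If $D>Rn$, one of the first $n$ blocks removes no point. So $\Pi_x(D>Rn)\le nCe^{-cn}$, which proves the claim.

Suppose that $D\le Rn$ and, by symmetry, that the left endpoint passes $z_2$ at step $D$. The steps that move this endpoint to a position beyond $z_1$ have total displacement greater than $\eta$. One of them therefore cuts a node $w$, of depth less than $Rn$, with
$$|I_w|>\eta,\qquad q_w\in(z_1,z_5),\qquad |I_{w0}|,|I_{w1}|\ge\eta/(Rn).$$
For some fixed $w$ this event has posterior probability at least $2^{-Rn-1}$. Lifting $w$ and using (3.2) and (3.3), we obtain
$$\Pi_x(z_1<q_\emptyset<z_5)\ge(2C_\eta)^{-Rn-1}\big(\eta/(Rn)\big)^{2|a-b|}\theta^n\ge e^{-Kn}.\qquad\square$$

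**Lemma 3.3.** *If $\nu$ has an atom, then $J(\nu)=\infty$.*

*Proof.* Let $\nu(\{\xi\})>6\beta>0$, and take $\eta$ from (3.1). For a prefix $w$ of $\xi$, put
$$A=\{\nu_n(w)>6\beta\},\qquad A'=\{\nu_n(w0)>\beta,\ \nu_n(w1)>\beta\}.$$
On $A$, the rescaled data in $I_w$ satisfy the hypothesis of Lemma 3.2 for large $n$. By Theorem 2.1(ii), $\Pi_n(A)\le e^{Kn}\Pi_n(A')$, where $K$ does not depend on $w$.

On $A'$, both children of $w$ are longer than $\eta$. Lifting $w$ gives $1\ge c_w\theta^n\mu(w)^{-\beta n}\Pi_n(A')$ with $c_w>0$. Therefore
$$J(\nu)\ge\beta\log(1/\mu(w))+\log\theta-K.$$
Let $|w|\to\infty$. □

**Theorem 3.1.** *For every probability $\nu$ on $\Omega$, $J(\nu)\ge S(\nu)$.*

*Proof.* By Lemma 3.3 we may assume that $\nu$ has no atoms. Let $\varphi=(T,T')$ have $N$ leaves, and fix $\varepsilon>0$. By Lemma 3.1 and $J\ge0$, it suffices to find an admissible rearrangement with gain at least $g(\varphi,\nu)-N\varepsilon\log(1/\theta)$. Call a node *null* if its $\nu$-mass is zero, and *positive* otherwise.

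In $T'$, delete the images of the null leaves and contract the nodes with one child. This gives a tree $T''$ whose leaves correspond to the positive leaves of $T$, with no loss of $\mu$-mass.

In $T$, collapse each maximal null subtree to a leaf. Below each positive leaf $v$, split nodes of $\nu$-mass greater than $\varepsilon$ until none is left. This grows a subtree $T_v$, which is finite because $\nu$ has no atoms. The result is the new source tree. All its internal nodes are positive.

Consider the null leaves of the collapsed tree, before the $T_v$ are attached. A left leaf followed immediately by a right leaf is its sibling, so the two cannot both be null. Each run of null leaves thus consists of right children followed by left children. An initial run has only left children, and a final run only right children. Assign the left children of each run to the next positive leaf, and the right children to the previous one.

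We now insert the assigned leaves into a copy of $T_v$. Suppose that $j$ left children are assigned to $v$. Let $y$ be the first positive leaf of $T_v$, and let the path to it have $r$ ones and $s$ zeros. The $r$ subtrees hanging to the left of this path are null. Replace the path by $0^s1^{j+r}$. On its right, hang the old right subtrees in their old order. On its left, hang the $j$ assigned leaves and then the $r$ null subtrees.

This preserves the order of the leaves, and only $y$ can change side. The $\mu$-mass of $y$ is multiplied by $(1-\tau)^j$, and no other positive leaf loses mass. Then perform the mirror operation for the assigned right children.

Attach the modified copies to the leaves of $T''$ to form the new target tree. The resulting rearrangement is admissible. Since $\nu(y)\le\varepsilon$, each inserted leaf costs at most $\varepsilon\log(1/\theta)$ of gain. □

### 3.2. The attainable slopes

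The constant array $u_v\equiv\tau$ identifies $(\Omega,\mu)$ with $[0,1]$ and Lebesgue measure. A word $v$ becomes a *standard interval* of length $\mu(v)$, and a rearrangement becomes a piecewise affine homeomorphism. We use two elementary facts.

**(F1)** Every interval $A\subset[0,1]$ contains a standard interval of length at least $\theta|A|/2$. Take the largest one that contains the midpoint and has length at most $|A|/2$.

**(F2)** Given non-overlapping standard intervals $w_1<\dots<w_N$, there is a tree with $N$ leaves whose $i$-th leaf has mass at least $\mu(w_i)$. Take the prefixes of the $w_i$ and contract the nodes with one child.

**Lemma 3.4.** *Let $t\in\Lambda$ and $\varepsilon>0$. Let $A$ be standard, and let $A'\subset[0,1]$ be any interval of length $t|A|$. There are a finite partition of $A$ into standard intervals $v_i$, and non-overlapping standard intervals $w_i\subset A'$ in the same order, such that:*

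*(i) $\mu(w_i)\ge(\theta/6)\,t\mu(v_i)$ for all $i$;*

*(ii) $\mu(w_i)\ge(1-\varepsilon)\,t\mu(v_i)$, except for intervals $v_i$ of total length at most $\varepsilon|A|$.*

*Proof.* Let $0<\zeta<\min(\varepsilon,1/2)$. Every sufficiently small element of $\Lambda$ is approximated, with relative error at most $\zeta$, by some $\tau^i(1-\tau)^j$ with $i,j\ge0$. To see this, approximate $\Lambda\cap[\tau,1]$ by finitely many such numbers with integer exponents. Then multiply them by a fixed high power of $\tau(1-\tau)$ and by arbitrary nonnegative powers of $\tau$.

Together with (F1), this gives $M=M(t,\zeta)$ with the following property. For each standard $v$, every interval in $[0,1]$ of length $M\mu(v)$ contains a standard $w$ with
$$|\mu(w)/\mu(v)-t|\le\zeta t.\tag{3.4}$$

Fix a small $\delta>0$. We construct increasing piecewise affine bijections $\phi_j:A\to A'$, starting from the affine one, which has a single unmatched piece. An unmatched piece is *active* if its slope lies in $[t/2,2t]$.

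In round $j$, treat each active piece $H$, of slope $s$, as follows. Choose a standard $v$ containing the midpoint of $H$, with $\theta\delta|H|<\mu(v)\le\delta|H|$. Choose $w$ satisfying (3.4) inside the interval of length $M\mu(v)$ centred at the midpoint of $\phi_j(H)$. Replace $H$ by three affine pieces, the middle one mapping $v$ onto $w$, and declare the middle piece matched. The other two have slopes $s+O(\delta)$, with a constant depending on $M$ and $t$. For small $\delta$, all slopes therefore stay above $t/3$.

Put $E_j=|A|^{-1}\int_A(\phi_j'-t)^2$. The new slope has average $s$ on $H$, so the integral over $H$ increases by
$$\int_H(\phi_{j+1}'-s)^2\le|H|\big(2\delta(s-t)^2+2\delta\zeta^2t^2+C_{M,t}\delta^2\big).$$
Thus $E_{j+1}\le(1+2\delta)E_j+2\delta\zeta^2t^2+C_{M,t}\delta^2$. After $j=\lceil L/\delta\rceil$ rounds,
$$E_j\le e^{2L+2}(\zeta^2t^2+C_{M,t}\delta).$$
At this stage the active pieces cover a fraction at most $e^{-\theta L}$ of $A$. The other unmatched pieces cover a fraction at most $4E_j/t^2$. Choose $L$ large, then $\zeta$ small, then $\delta$ small, so that the two fractions sum to less than $\varepsilon$.

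Each unmatched piece is a finite union of standard intervals. Apply (F1) to the image of each of these intervals. □

Let $\psi$ be a $\Lambda$-valued function of finitely many digits, with $\int\psi\,d\mu\le1$. Partition $[0,1]$ into standard intervals $A$ on which $\psi$ is constant, and assign to them consecutive intervals $A'$ of lengths $\psi|A|$. Lemma 3.4 and (F2) yield rearrangements $\varphi_k$ with
$$\varphi_k'\ge(\theta/6)\psi,\qquad\mu\{\varphi_k'<(1-1/k)\psi\}\le1/k.\tag{3.5}$$
Consequently,
$$\liminf_k g(\varphi_k,\nu)\ge\int\log\psi\,d\nu\qquad\text{whenever }\nu\ll\mu.\tag{3.6}$$

**Theorem 3.2.** *(i) If $S(\nu)\le0$, then $c\mu\le\nu\le ce^\Delta\mu$ for some $c>0$. (ii) If $\Delta=0$, then $S(\nu)\ge KL(\nu,\mu)$ for every $\nu$.*

*Proof.* Assign to the words $v$ of length $d$ consecutive intervals of lengths $(\nu(v)+\mu(v))/2$. Apply (F1) and (F2), and let $d\to\infty$. This gives
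$$S(\nu)\ge KL(\nu,\mu)-\log(4/\theta).$$
So in both parts we may assume that $\nu=h\mu$. Part (ii) then follows from (3.6) by taking the supremum over $\psi$.

For (i), suppose that $\operatorname{ess\,sup}h>e^\Delta\operatorname{ess\,inf}h$. There are $t\in\Lambda$ with $t>1$, and numbers $h_2>th_1>0$, such that $\{h<h_1\}$ and $\{h>h_2\}$ have positive measure. Choose subsets $A_1$ and $A_2$ of these two sets with
$$t\mu(A_2)<\mu(A_1)<(h_2/h_1)\mu(A_2).$$
Then $t\mu(A_2)<\mu(A_1)$ and $\nu(A_1)<\nu(A_2)$. These strict inequalities persist when $A_1,A_2$ are approximated by disjoint finite unions of cylinders.

Let $\psi$ equal $1/t$ on $A_1$, $t$ on $A_2$, and $1$ elsewhere. Then $\int\psi\,d\mu<1$ and $\int\log\psi\,d\nu>0$. By (3.6), $S(\nu)>0$, a contradiction. □

## 4. Limits of the posterior

### 4.1. Concentration at every continuous distribution

**Theorem 4.1.** *Let $P\in\mathcal P_c$, and let $\mathcal V$ be an open set containing $B(P)$. If $P_n\to P$, then $\Pi_n(G\notin\mathcal V)\le e^{-cn}$ for some $c>0$ and all large $n$. In particular, this holds almost surely under sampling from $P$.*

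*Proof.* The pairs $(\nu,u)$ for which $u$ generates a distribution outside $\mathcal V$ form a compact set. It suffices to show that each such pair has a neighbourhood that $(\nu_n,u)$ visits with exponentially small probability.

If $\nu(v)\ne P(I_v)$ for some $v$, then some neighbourhood eventually has probability zero, because $P_n\to P$ uniformly. If $J(\nu)>0$, the definition of $J$ supplies the neighbourhood.

In the remaining case, Theorems 3.1 and 3.2 give $c\mu\le\nu\le ce^\Delta\mu$. The cells shrink to a point along $\nu$-almost every $\xi$, and $\nu(v)=P(I_v)$ for all $v$. Hence $Q_*\nu=P$. Since $Q_*\mu=G$, we get $G\in B(P)\subset\mathcal V$, so this case does not occur. □

### 4.2. Every point of the ball is a limit

To prove that $B(P)$ cannot be reduced, we use data made of tight clusters. The posterior places each cluster in a single cell, whose mass must belong to $\Lambda$. Reflection exchanges $(\tau,a,b)$ with $(1-\tau,b,a)$, so we may assume that $a\le b$.

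Fix a tree $T_0$ with $N$ *marked* leaves, of masses $\mu_1,\dots,\mu_N$. We require them to be left children, with unmarked leaves before, between and after them. Fix $0<y_1<\dots<y_N<1$, and $\eta>0$ such that the points $0,y_1,\dots,y_N,1$ are more than $4\eta$ apart.

For $0<\delta<\eta/3$, let $x$ consist of the clusters $y_i+\delta z^i$, where $z^i\in\mathcal X_{k_i}$, $k_i\ge1$ and $\sum k_i=n$. Let $E$ be the event that each cluster lies in a single leaf of $T_\eta$. On $E$ these leaves are distinct, and we call their masses $\mu_i'$.

**Lemma 4.1.** *(i) There is $C$, independent of $(k_i)$, $z$ and $\delta$, such that for all $t>0$,*
$$\Pi_x\Big(E,\ \prod_i(\mu_i'/\mu_i)^{k_i}\le t\Big)\le Ct.$$
*(ii) If the $k_i$ are fixed and all sufficiently large, then $\Pi_x(E^c)\to0$ as $\delta\to0$, in Lebesgue measure with respect to $z$.*

*Proof.* (i) Put
$$Z_i=\iint(r-l)^{a-1}m(x;[l,r])\,dl\,dr,$$
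where the integral is over the intervals of length at most $\eta$ that contain cluster $i$. Such intervals leave gaps of length at least $\eta$ between them and at both ends of $[0,1]$.

In $m(x)=\mathbb EL_{T_0}(x)$, keep only the configurations in which the marked cells are such intervals. The lower bound in (2.2) gives
$$m(x)\ge c\prod_i\mu_i^{k_i}Z_i.\tag{4.1}$$
On the event in (i), use the upper bound in (2.2) for $T_\eta$, with every exponent replaced by $a-1$. By (2.3), summing over trees and integrating the cuts in the gaps produces a bounded factor. The probability in (i), multiplied by $m(x)$, is therefore at most $Ct\prod_i\mu_i^{k_i}Z_i$. Divide by (4.1).

(ii) Choose $\kappa\in(0,a)$ with $N(a-\kappa)<\gamma$. Let $\omega(t)=\sup_yG([y,y+t])$. By (F1), an interval of $G$-mass $p$ contains a cell of mass at least $\theta p/2$. Hence
$$\omega(t)^k\le(2/\theta)^kt^\kappa\sum_v\mu(v)^k|I_v|^{-\kappa}.$$
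The sum has finite prior mean as soon as $\tau^k\mathbb EU^{-\kappa}+(1-\tau)^k\mathbb E(1-U)^{-\kappa}<1$. Using also Lemma 2.1, there is $k_*$ such that
$$\mathbb E\,\omega(t)^{k_*}\le Ct^\kappa,\qquad\mathbb E\big[G([0,t])+G([1-t,1])\big]\le Ct^\gamma.\tag{4.2}$$
Assume that all $k_i\ge2k_*$. For the rest of the proof, constants may depend on $(k_i)$.

Put $H_i=[y_i,y_i+\delta]$ and $R_\delta=\delta^n\int m(x)\Pi_x(E^c)\,dz$. This is the prior probability that the sample points fall in their designated intervals $H_i$ and that $T_\eta$ separates two points of some cluster.

Bound the density of the cuts as in (i) and integrate over the gaps. A leaf meets at most one $H_i$, so the remaining bound is a product over the clusters. Consider one cluster, with $j$ cuts inside $H_i$.

If $j=0$, then $H_i$ lies in a leaf of some length $s\le\eta$. Integrate over the position of this leaf, using $\int G([y,y+t])\,dy\le t$ and (4.2). The factor of the cluster is at most
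$$C\int_0^\eta s^{a-1}\delta(\delta/s)^\kappa\,ds\le C\delta^{1+\kappa},$$
and the cluster is not separated.

If $j\ge1$, the cuts in $H_i$ and the $j-1$ inner leaves contribute at most
$$C^j\delta^{1+(j-1)a}/\Gamma(1+(j-1)a).$$
Sum over the allocations of the points to the left outer leaf, the right outer leaf and the rest. Integrate the length $s$ of each outer leaf against $s^{a-1}ds$. By (4.2), that leaf contributes $O(1)$ if it is empty, $O(\delta^\gamma)$ if it holds a point, and $O(\delta^\kappa)$ if it holds at least $k_*$ points. There are three cases.

- For $j=1$, one outer leaf holds at least $k_*$ points. Separation requires a point in the other.
- For $j=2$, the inner contribution is $O(\delta^{1+a})$. Separation requires a point in an outer leaf.
- The terms with $j\ge3$ sum to $O(\delta^{1+2a})$.

Every cluster thus contributes $O(\delta^{1+\kappa})$, and a separated cluster contributes $O(\delta^{1+\kappa+\gamma})$. So $R_\delta\le C\delta^{N(1+\kappa)+\gamma}$.

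Finally, restrict the integral $Z_i$ to $l\in(y_i-\delta,y_i)$ and $r\in(y_i+\delta,y_i+2\delta)$. Scaling and (4.1) give $\delta^nm(x)\ge c(z)\delta^{N(1+a)}$, where $c(z)>0$ does not depend on $\delta$. Hence
$$\int c(z)\,\Pi_x(E^c)\,dz\le C\delta^{\gamma-N(a-\kappa)}\longrightarrow0.\qquad\square$$

**Theorem 4.2.** *There is a set $\mathcal R\subset\mathcal P_c$, residual in $\mathcal P$, with the following property. For every $P\in\mathcal R$ and every $G_0\in B(P)$ there is a nonrandom sequence $n_j\to\infty$ along which, almost surely under sampling from $P$, the posterior converges to the point mass at $G_0$.*

*Proof.* For $\Delta=0$ this is Theorem 4.1, so let $\Delta>0$. For an open set $\mathcal V\subset\mathcal P$, define
$$O(\mathcal V,j)=\bigcup_{n\ge j}\Big\{P:\ P^{\otimes n}\{x\in\mathcal X_n:\Pi_x(G\in\mathcal V)>1-2^{-j}\}>1-2^{-j}\Big\}.$$
This set is open, by Theorem 2.1 and the portmanteau theorem. We claim that $P$ lies in its closure whenever $\mathcal V$ meets $B(P)$.

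The claim implies the theorem. The set $\mathcal P_c$ is a dense $G_\delta$, and the boundary of an open set is nowhere dense. Let $\mathcal R$ be $\mathcal P_c$ minus the boundaries of all $O(\mathcal V,j)$, with $\mathcal V$ in a countable base. For $P\in\mathcal R$ and $G_0\in B(P)$, take basic neighbourhoods $\mathcal V_j$ shrinking to $G_0$. Then $P\in O(\mathcal V_j,j)$ for every $j$, and the Borel–Cantelli lemma concludes.

To prove the claim, let $G_0\in\mathcal V\cap B(P)$ and write $P=hG_0$. Mix $h$ slightly with $1$, approximate it in $L^1(G_0)$, and normalize. We may thus assume that $h$ is continuous, with values in an interval $(h_-,h_+)$ such that $h_+<e^\Delta h_-$. Choose $s$ with
$$\frac{h_+\Delta}{e^\Delta-1}<s<\frac{h_-\Delta}{1-e^{-\Delta}}.$$
The function $\log t/(t-1)$ is decreasing. So there is $c>0$ with
$$h'\log t\le s(t-1)-c|t-1|\qquad\text{for all }t\in e^{\Delta\mathbb Z},\ h'\in[h_-,h_+].\tag{4.3}$$

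Fix a small $\varepsilon>0$, and start from a tree whose leaves have mass at most $\varepsilon$. Repeatedly replace each unmarked leaf $v$ by $v0,v10,v11$, and mark $v10$. After finitely many rounds we obtain a tree $T_0$ as required above, with $\sum\mu_i\ge1-\varepsilon$.

Choose increasing points $y_i\in(0,1)$ within $\varepsilon$ of $G_0^{-1}(\mu_1+\dots+\mu_i)$, and take $\eta<\varepsilon$. Let $p_i$ be probabilities proportional to $h(y_i)\mu_i$, and put
$$P^\delta=\sum_ip_i\,\mathrm{Unif}[y_i,y_i+\delta].\tag{4.4}$$
As $\varepsilon\to0$, we have $\sum\mu_i\delta_{y_i}\to G_0$ and $P^\delta\to P$, uniformly in $\delta<\eta/3$. For small $\varepsilon$, all the ratios $p_i/\mu_i$ lie in $(h_-,h_+)$.

Sample from $P^\delta$. With probability tending to one as $n\to\infty$, uniformly in $\delta$, all the ratios $k_i/(n\mu_i)$ lie in $[h_-,h_+]$. On $E$ we have $\mu_i'/\mu_i\in e^{\Delta\mathbb Z}$ and $\sum\mu_i'\le1$. Then (4.3) gives
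$$\frac1n\sum_ik_i\log\frac{\mu_i'}{\mu_i}\le s\varepsilon-c\sum_i|\mu_i'-\mu_i|.$$
Take $\varepsilon$ so small that $s\varepsilon<c\sqrt\varepsilon$. Choose $n$ large and then $\delta$ small. By Lemma 4.1, with sampling probability as close to one as we wish, the event
$$E\cap\Big\{\sum_i|\mu_i'-\mu_i|\le\sqrt\varepsilon\Big\}$$
has posterior probability as close to one as we wish.

On this event, $G$ is within $O(\sqrt\varepsilon)$ of $\sum\mu_i\delta_{y_i}$ in the bounded Lipschitz norm. It therefore lies in $\mathcal V$ when $\varepsilon$ is small. Thus $P^\delta\in O(\mathcal V,j)$, which proves the claim. □

**Corollary 4.1.** *Under (2.1), the SQA posterior is consistent at every continuous distribution if and only if $\log\tau/\log(1-\tau)$ is irrational. Among rational levels, the only exception is $\tau=1/2$.*

*Proof.* For continuous $P$, we have $B(P)=\{P\}$ exactly when $\Delta=0$. Apply Theorems 4.1 and 4.2.

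Let $\tau=p/q$ in lowest terms, and suppose that $\tau^i=(1-\tau)^j$ with $i,j\ge1$. The reduced denominators give $q^i=q^j$. Hence $i=j$ and $\tau=1/2$. □

**Example 1.** Let $\tau=1/2$, so that $\Delta=\log2$. Since $P_n(q_\emptyset)=\nu_n(0)$, Theorems 3.1 and 3.2 show that the posterior of $P(q_\emptyset)$ concentrates near $[1/3,2/3]$, for every continuous $P$. For $P\in\mathcal R$, each $p$ in this interval is a subsequential limit. To see this, take $dG_0/dP$ equal to $1/(2p)$ below the $p$-quantile of $P$ and to $1/(2(1-p))$ above it. The posterior of the median therefore wanders over exactly the middle third of the true distribution.

### 4.3. Large deviations and rates

**Theorem 4.3.** *Let $\Delta=0$ and $P_n\to P\in\mathcal P_c$. Under $\Pi_n$, the following large deviation principles hold at speed $n$:*

*(i) for $\nu_n$, with rate $KL(\nu,\mu)$;*

*(ii) for $P(q_\emptyset)$, with rate $p\log\frac p\tau+(1-p)\log\frac{1-p}{1-\tau}$;*

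*(iii) for $G$, with rate $KL(P,G)$, provided that $P$ is strictly increasing on $[0,1]$.*

*Proof.* (i) The space is compact, and $J\ge KL(\cdot,\mu)$ by Theorems 3.1 and 3.2. It suffices to prove $\bar J\le KL(\cdot,\mu)$; see [4, Theorem 4.1.11]. The bound on $J$ forces $\nu_n\to\mu$ in posterior probability, so $\bar J(\mu)=0$. Every rearrangement is admissible for $\mu$, and Lemma 3.1 gives $\bar J(\varphi_*\mu)\le-g(\varphi,\mu)$.

Let $\psi>0$ depend on finitely many digits, with $\int\psi\,d\mu=1$, and put $\Psi(t)=\int_0^t\psi$. The slopes in (3.5) also integrate to one, so $\varphi_k'\to\psi$ in $L^1$ and $\varphi_k\to\Psi$ uniformly. Lower semicontinuity and (3.6) give
$$\bar J(\Psi_*\mu)\le-\int\log\psi\,d\mu=KL(\Psi_*\mu,\mu).$$
By approximation, this extends to positive step functions $\psi$ with arbitrary breakpoints. It then covers every $\nu$ with a positive step density. For a general $\nu$ of finite entropy, average its density over the cylinders of depth $d$ and mix it slightly with $\mu$. Neither operation increases $KL(\cdot,\mu)$, and lower semicontinuity completes the proof.

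(ii) The difference $P(q_\emptyset)-\nu_n(0)$ tends to zero uniformly. Apply the contraction principle.

(iii) Let $Q_\nu(\xi)=P^{-1}(\nu\{\xi':\xi'<\xi\})$, in the lexicographic order, and let $G_\nu=(Q_\nu)_*\mu$. The map $\nu\mapsto G_\nu$ is continuous, and $Q-Q_{\nu_n}\to0$ uniformly. So $G$ has rate $\inf\{KL(\nu,\mu):G_\nu=G\}$.

If $\nu\ll\mu$, then $(Q_\nu)_*\nu=P$, so $KL(\nu,\mu)\ge KL(P,G_\nu)$. If $P\ll G$, the measure $\nu$ with density $(dP/dG)\circ G^{-1}$ satisfies $G_\nu=G$ and attains equality. □

The rate in (ii) is that of Jeffreys' substitution likelihood $\binom nk\tau^k(1-\tau)^{n-k}$ with $k/n\to p$, which [15] uses as a pseudo-likelihood for quantiles. At irrational ratios, the exact posterior thus agrees with it to exponential order. These bounds concern fixed neighbourhoods. The next result shows that they cannot be turned into a general contraction rate.

**Theorem 4.4.** *Let $\tau\in(0,1)$ be arbitrary, let $d$ be the Lévy distance, and let $\varepsilon_n\to0$. For a residual set of continuous $P$, almost surely under sampling from $P$,*
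$$\limsup_n\Pi_n\big(d(G,P)>\varepsilon_n\big)=1.$$

*Proof.* We may assume that $\varepsilon_n\ge n^{-1/4}$, so that almost surely $d(P_n,P)\le\varepsilon_n$ for large $n$. Define $O_j$ like $O(\mathcal V,j)$, with the event $\{d(G,P_n)>2\varepsilon_n\}$ in place of $\{G\in\mathcal V\}$. These sets are open. By the Baire and Borel–Cantelli arguments above, it suffices to prove that they are dense.

Approximate a given distribution by (4.4) with $h=1$. Take $n$ large and then $\delta$ small. By Lemma 4.1, with high probability $E$ holds and $\prod(\mu_i'/\mu_i)^{k_i}>e^{-n}$. Since $k_1/n$ is close to $p_1$, the leaf containing the first cluster then has depth at most some $D$ independent of $n$ and $\delta$.

Reveal only the cuts on the path to this leaf. The region to its left is longer than $\eta$, and consists of at most $D$ cells without data, each of mass at least $\theta^D$. One of them has length at least $\eta/D$. By Theorem 2.1(ii), the array below it has the prior law. Comparing $G$ and $P_n$ at the midpoint of this cell gives
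$$d(G,P_n)\ge\min\{\theta^DG'(1/2),\ \eta/(2D)\},$$
where $G'$ is a prior draw. The right side is positive, and its law does not depend on $n$ or $\delta$. Hence $P^\delta\in O_j$ for suitable $n$ and $\delta$. □

## 5. Generalizations

### 5.1. A prescribed law for the quantile

In [9] the first cut has its own law $\lambda_1$, which is the prior of the $\tau$-quantile. Suppose that $\chi=d\lambda_1/d\lambda$ is bounded, and is continuous and positive on $(0,1)$. Then the results of Section 4 remain true.

Indeed, the posterior becomes $\chi(q_\emptyset)\Pi_x$, normalized. By Theorems 3.1 and 3.2, $\nu_n(0)$ stays away from $0$ and $1$ with probability tending to one. By (3.1), so does $q_\emptyset$. The normalizing constants are therefore bounded below, and the exponential upper bounds persist.

Near any $\nu$ with a positive step density, $\chi(q_\emptyset)$ is bounded below, so the large deviation lower bounds persist too. In Lemma 4.1, the upper estimates only need $\chi$ to be bounded. The lower estimate (4.1) can be obtained with all cuts in a fixed compact subset of $(0,1)$.

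### 5.2. A different level for the first cut

The level of the prescribed quantile need not be the level of the recursion. Let the first cut divide the mass as $\tau_1$ and $1-\tau_1$, and let all later cuts use $\tau$.

**Theorem 5.1.** *Let $\log\tau/\log(1-\tau)$ be irrational, let $\tau_1\in(0,1)$, and let $\lambda_1$ be as in Section 5.1. Then the $\tau_1$-quantile has prior law $\lambda_1$, and the posterior is consistent at every continuous distribution.*

*Proof.* The first statement holds by construction. Let $\tilde\mu$ be $\mu$ with the law of the first digit changed to $(\tau_1,1-\tau_1)$. The posterior of the array is reweighted by $\exp(n\int\log(d\tilde\mu/d\mu)\,d\nu_n)$, and the integral is a continuous function of $\nu_n$. By Theorem 4.3(i), $\nu_n$ now has rate $KL(\nu,\tilde\mu)$, which vanishes only at $\tilde\mu$. Repeat the proof of Theorem 4.1 with $G=Q_*\tilde\mu$. □

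For example, $\tau_1=1/2$ and $\tau=1/3$ give a prior whose median has law $\lambda_1$ and whose posterior is consistent at every continuous distribution.

## 6. Concluding remarks

For an infinite SQA with a fixed cut law satisfying (2.1), the single number $\Delta$ determines the worst-case limits of the posterior over continuous truths. The data can reweight the array only by moving cells within the tree, and such moves multiply masses by elements of $\Lambda$. They are fine enough to find every continuous distribution exactly when $\Lambda=(0,\infty)$.

The category argument does not produce a truth with a density. Whether a level with $\Delta>0$ can be inconsistent at an absolutely continuous distribution is left open. Our method also uses the same cut law at all depths beyond the first, so it does not cover truncated arrays or laws $\lambda_n$ that change with the level.
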